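# Convergence and Universality of Adaptive Pricing with Random Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive pricing, an operator repeatedly moves the price toward the marginal system cost of the load it has just observed. We ask which dynamical systems this price can follow when the users' costs are redrawn from a finite list in each round. For smooth system and user costs with positive definite Hessians, the price converges almost surely for every population if and only if the system cost is quadratic or there are at most two time periods. In every other case, one user who tosses a fair coin between two costs prevents convergence almost surely, from every initial price. For any non-quadratic system cost and $T\ge2$ periods, such a user can make the price approximate any smooth scalar differential equation of order $T-1$ on a compact set. So can a deterministic user with one binary decision. Under LogSumExp peak pricing, a random user can reproduce exactly any smooth inward-pointing vector field on a ball of dimension $T-2$. These reproductions occupy a small region of price space.

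## I. Introduction

We consider an operator who uses prices to coordinate electricity users without knowing their costs. Li, Motoki and Zhang [1], building on [2], proposed a simple rule: broadcast a price, observe the total load, and average the resulting marginal system cost into the price. They show that the price dynamics are stable and socially optimal for quadratic system costs. For strictly convex users, they extend this to general strictly convex system costs, with peak pricing as the main motivation.

Their analysis assumes that the price determines the load, as do the extensions to learning agents [3] and nonsmooth network costs [4]. Real loads also depend on weather and occupancy, and appliances make on/off decisions at which two responses tie. Remarks in [1] suggest that randomness can be handled on average, and ties by a consistent tie-breaking rule. Random users with a linear mean response are studied in [5], under a different update.

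In this paper, we ask what the price can do when it no longer determines the load. The answer depends sharply on the system cost. A quadratic cost gives convergence for all users. For any other cost in our class, one random bit per round lets a strictly convex user program the motion of the price. With three or more periods, this can destroy convergence. One on/off decision can do the same under every tie-breaking rule, for small step sizes and an open set of initial prices.

Several failures of related iterations are known. The update is a generalized conditional gradient method for the dual problem [6]. Such methods can miss the optimum when given subgradients [7] or single-sample gradients [8], and their iterates can wander while their values converge [9]. Those results concern particular instances. We determine exactly which system costs and dimensions allow nonconvergence with random users, and we prescribe the dynamics that replace convergence.

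Arbitrary dynamics are known in exchange economies [10], among competing species [11], and in matrix games [12], and a large class arises in autobidding [13]. The economic construction in [10] depends on income effects. Our users have none: their demand is the gradient of a concave function, in each state and on average. From [11] we take the idea of placing the target flow on an attracting hypersurface. We also use stochastic approximation [14] and Filippov's sliding vector field [15].

Section II gives the model and Section III the theoretical results. Section IV applies them to peak pricing, and Section V concludes.

## II. Problem Formulation and Pricing Updates

### A. System Cost

There are $T$ time periods, and serving a total load $z\in\mathbb R^T$ costs $g(z)$.

**Assumption 1.** The function $g$ is smooth ($C^\infty$), and $\nabla^2g\succ0$ everywhere.

We call $g$ *quadratic* if it is a polynomial of degree two. Peak pricing satisfies Assumption 1 after one coordinate is removed (Section IV).

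### B. User's Optimization Problem

In round $k$, a state $\omega_k$ is drawn uniformly from $\{1,\dots,m\}$, independently of the past. In state $j$, user $i$ has a bounded lower semicontinuous cost $f_{ij}$ on a compact set $\mathcal X_{ij}$. Given a price $p$, it minimizes $f_{ij}(x)+p^\top x$. The *value function*
$$\phi_j(p)=\sum_i\min_{x\in\mathcal X_{ij}}\{f_{ij}(x)+p^\top x\}$$
is concave, and the total load lies in its superdifferential $\partial\phi_j(p)$.

A user is *regular* if, in each state, its feasible set and cost are convex, the cost is smooth with positive definite Hessian in the interior, and the minimizer is interior at every price. Each state then satisfies the strict convexity hypothesis of [1, Thm. 3]. For a regular population, $\phi_j$ is smooth, $\nabla^2\phi_j\prec0$, and the load is $\nabla\phi_j(p)$.

Conversely, suppose $\phi$ is smooth, $\nabla^2\phi\prec0$, and both $\nabla\phi$ and $\phi-p^\top\nabla\phi$ are bounded. By Legendre duality [16, Thm. 26.5], $f(x)=\sup_p\{\phi(p)-p^\top x\}$ is a regular cost on the closure of the range of $\nabla\phi$, with value function $\phi$. We therefore specify users through their value functions.

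A *switching user* is deterministic. It has two regular costs on disjoint feasible sets and minimizes over their union, so its value function is $\min(\phi_1,\phi_2)$. An example is a flexible household with one on/off appliance. Ties may be broken in any way.

### C. Price Update

After observing the total load $z_k$ at price $p_k$, the operator applies the rule of [1]:
$$p_{k+1}=(1-\beta_k)p_k+\beta_k\nabla g(z_k).\tag{1}$$
Throughout, the step sizes are deterministic, with $\beta_k\in(0,1]$, $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. This includes $\beta_k=1/k$. The prices are bounded because the loads are.

## III. Theoretical Results

For a regular population, (1) reads $p_{k+1}=p_k+\beta_k(V(p_k)+M_k)$, where the $M_k$ are bounded martingale differences and
$$V(p)=\frac1m\sum_j\nabla g(\nabla\phi_j(p))-p.\tag{2}$$

Let $t_k=\sum_{l<k}\beta_l$. A sequence $\xi_k$ *tracks* a vector field with flow $\Phi$ if, for every $\tau>0$,
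$$\max_{l:\,0\le t_l-t_k\le\tau}|\xi_l-\Phi_{t_l-t_k}(\xi_k)|\to0\qquad(k\to\infty).$$
An *attractor* is a nonempty compact invariant set that is asymptotically stable. Suppose that $V$ is any smooth complete vector field and that a bounded sequence satisfies
$$\xi_{k+1}+o_{k+1}=\xi_k+o_k+\beta_k\big(V(\xi_k)+o_k'\big),\qquad o_k,o_k'\to0.\tag{3}$$
We use two standard facts [14, Prop. 4.1, Thm. 5.7, Lemma 6.8].

- **(F1)** The sequence tracks $V$, and its limit set is compact, connected and invariant.
- **(F2)** If $\xi_1$ is close enough to an attractor $\Lambda$ and $\sup_k(\beta_k+|o_k|+|o_k'|)$ is small enough, then $\xi_k\to\Lambda$.

With regular users, (3) holds almost surely with $o_k=\sum_{l\ge k}\beta_lM_l$ and $o_k'=0$. Doob's inequality gives $\mathbb E\sup_k|o_k|^2\le C\sum\beta_k^2$.

We first treat the cases in which the price converges, and then show that there are no others.

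### A. Quadratic Cost, or at Most Two Time Periods

**Theorem 1.** *Under Assumption 1, the price converges almost surely in each of the following cases.*

1. *The cost $g$ is quadratic. The users are arbitrary, and the limit does not depend on $p_1$.*
2. *The users are regular and $T\le2$.*

*Proof.* The first case is a standard averaging argument (compare [6], [8]). Since $\nabla g$ is an affine bijection, (1) is equivalent to
$$\bar z_{k+1}=(1-\beta_k)\bar z_k+\beta_kz_k,\qquad p_k=\nabla g(\bar z_k).\tag{4}$$
Kakutani's theorem gives $z^*=\frac1m\sum_jz_j^*$ with $z_j^*\in\partial\phi_j(p^*)$ and $p^*=\nabla g(z^*)$. Put $D(z)=g(z)-g(z^*)-p^{*\top}(z-z^*)$, so that $\nabla D(\bar z_k)=p_k-p^*$. Concavity of $\phi_j$ and convexity of $D$ give
$$(p_k-p^*)^\top(z_k-z^*_{\omega_k})\le0,\qquad(p_k-p^*)^\top(z^*-\bar z_k)\le-D(\bar z_k).$$
Conditionally on the past, therefore, $\mathbb E_kD(\bar z_{k+1})\le(1-\beta_k)D(\bar z_k)+C\beta_k^2$. By the Robbins–Siegmund theorem [17], almost surely $D(\bar z_k)$ converges and $\sum\beta_kD(\bar z_k)<\infty$. Hence $p_k\to p^*$.

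For the second case, a product of two positive definite matrices has positive trace, so
$$\operatorname{div}V=-T+\frac1m\sum_j\operatorname{tr}\big(\nabla^2g(\nabla\phi_j)\,\nabla^2\phi_j\big)<-T.\tag{5}$$
If $T=1$, the only compact invariant set is the unique equilibrium, and (F1) applies. Let $T=2$. If a bounded sequence tracks an area-decreasing flow on the plane, its limit set $L$ is a connected set of equilibria [14, Thm. 6.15]. It remains to show that $L$ is a point.

The functionals $h\mapsto\nabla h(p_k)^\top M_k$ are bounded martingale differences in the dual of the Sobolev space $H^3(\mathbb R^2)$, which is a Hilbert space. So almost surely $\sum\beta_k\nabla h(p_k)^\top M_k$ converges for all $h\in C_c^\infty$ simultaneously. Fix such an outcome and suppose $L$ is not a point.

By (5), near any point of $L$ some component $c$ of $V$ has nonzero gradient. Locally, then, $L$ lies in the smooth curve $\Gamma=\{c=0\}$. A nondegenerate continuum has nondegenerate subcontinua in every neighborhood of each of its points, so $L$ contains an arc of $\Gamma$. Near an interior point of this arc, $V=cZ$ with $Z$ smooth, and $\nabla c^\top Z=\operatorname{div}V\neq0$ on $\Gamma$. Choose flow-box coordinates $(a,t)$ with $Z=\partial_t$ and $\Gamma=\{t=0\}$.

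Let $h=\chi_1(a)\chi_2(t)$ be supported in the box, with $\chi_1$ a nonzero bump function and $\chi_2=1$ near $0$. Then $\nabla h^\top V$ is supported in a compact set without equilibria, so it vanishes at $p_k$ for large $k$. For those $k$,
$$h(p_{k+1})-h(p_k)=\beta_k\nabla h(p_k)^\top M_k+O(\beta_k^2).$$
Thus $h(p_k)$ converges and $h$ is constant on $L$. But $h$ is not constant on the arc. ∎

The analysis of (4) did not use that $g$ is quadratic. An operator who averages loads instead of marginal costs therefore obtains convergence for every $g$ satisfying Assumption 1.

### B. Non-Quadratic Cost

Let $T\ge2$ and $n=T-1$. We first say what it means for the price to reproduce a dynamical system.

**Definition 1.** Let $W$ be a smooth vector field on a closed ellipsoid $\mathcal B\subset\mathbb R^n$, pointing strictly inward on the boundary. The price *follows* $W$ if there are affine coordinates $(u,v)\in\mathbb R^n\times\mathbb R$ on price space with these properties.

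- (a) For every initial price and step sequence, almost surely $v_k\to0$, $u_k\in\mathcal B$ for large $k$, and $u_k$ tracks $W$.
- (b) For every attractor $\Lambda$ of $W$ and $\delta>0$, there is a nonempty open set of initial prices from which $u_k\to\Lambda$ with probability at least $1-\delta$, whenever $\sum\beta_k^2$ is small enough.

For a switching user, we require both conclusions to hold surely, for every way of breaking ties.

The next lemma is the only place where we use that $g$ is not quadratic.

**Lemma 2.** *If $g$ is not quadratic, there are loads $d_1,d_2$ such that $\nabla^2g(d_1)\nu$ and $\nabla^2g(d_2)\nu$ are linearly independent for $\nu=d_1-d_2$.*

*Proof.* Otherwise $\nabla^2g(z+t\nu)\nu$ is a multiple of $\nabla^2g(z)\nu$ for all $z,\nu,t$. Differentiating in $t$ gives $D^3g(z)[\nu,\nu,y]=0$ whenever $y^\top\nabla^2g(z)\nu=0$. So the cubic form $D^3g(z)[\nu,\nu,\nu]$ is constant on the connected surface $\nu^\top\nabla^2g(z)\nu=1$. Being odd, it is zero. Hence $D^3g\equiv0$. ∎

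We now turn this variation of the Hessian into a control input. Fix base loads $d_1,\dots,d_m$ and a direction $\nu\ne0$. The model is unchanged by a linear change of load coordinates together with the dual change of price coordinates. It is also unchanged by moving a linear term from $g$ to the users' costs, which translates the price. We may thus assume that $\sum_j\nabla g(d_j)=0$ and that $\nu$ is the last basis vector $e_T$.

We call $m=2$, $\nu=d_1-d_2$ the *binary case*. There $\kappa=\nu^\top\nabla g(d_1)>0$ by strict convexity, and we choose the other basis vectors so that $\nabla g(d_1)=-\nabla g(d_2)=\kappa e_T$.

In all cases, write
$$H_j=\nabla^2g(d_j)=\begin{pmatrix}P_j&a_j\\a_j^\top&h_j\end{pmatrix},\qquad h_j\in\mathbb R.$$
The Schur complements $P_j-a_ja_j^\top/h_j$ are positive definite. By changing the first $n$ basis vectors within their span, we make their average equal to $I$.

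For small $(w,s)\in\mathbb R^n\times\mathbb R$, the implicit function theorem defines $\zeta_j(w,s)$ by
$$\partial_Tg\big(d_j+(w,\zeta_j)\big)=\partial_Tg(d_j)+s,\qquad\zeta_j(0,0)=0.\tag{6}$$
To first order, $\zeta_j=(s-a_j^\top w)/h_j$. Let $\mathcal R=\{r\in\mathbb R^m:\sum r_j=0\}$, and let $\nabla'$ be the gradient in the first $n$ coordinates. For $r\in\mathcal R$ define
$$G_\epsilon(w,r)=\frac1{\epsilon m}\sum_j\nabla'g\big(d_j+(\epsilon w,\zeta_j(\epsilon w,\epsilon r_j))\big).$$
This extends smoothly to $\epsilon=0$, with
$$G_0(w,r)=w+Br,\qquad Br=\frac1m\sum_jr_j\frac{a_j}{h_j}.$$

The input $r$ adjusts the load in direction $\nu$ separately in each state. These adjustments cancel in the mean of the last price, but they move the other prices by $Br$. The next lemma says that convexity of the user's costs does not restrict how $r$ depends on those other prices. Let $A=\operatorname{diag}(1,\dots,n)$.

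**Lemma 3.** *Let $\rho_\epsilon:\mathbb R^n\to\mathcal R$ be smooth in $(u,\epsilon)$ for $\epsilon$ near $0$ and vanish outside a fixed compact set. Let $R_0>\sup|B\rho_0|$. For each small $\epsilon>0$, there is a regular user with $m$ states for which the price follows*
$$W_\epsilon(u)=G_\epsilon(-Au,\rho_\epsilon(u))-u\quad\text{on }|u|\le R_0.$$
*In the binary case, the same two costs define a switching user for which the price also follows $W_\epsilon$.*

The proof is in Appendix A. As $\epsilon\to0$, the field $W_\epsilon$ converges in $C^1$ on the ball to
$$W_0(u)=-(I+A)u+B\rho_0(u).\tag{7}$$

We identify a scalar equation $q^{(n)}=F(q,\dot q,\dots,q^{(n-1)})$ with the vector field $X_F=(q_2,\dots,q_n,F(q_1,\dots,q_n))$.

**Theorem 4.** *Suppose Assumption 1 holds, $T\ge2$ and $n=T-1$.*

1. *Suppose $g$ is not quadratic. Let $F$ be smooth, $\Omega\subset\mathbb R^n$ compact and $\delta>0$. There is a field $W$ on an ellipsoid containing $\Omega$, within $\delta$ of $X_F$ in $C^1(\Omega)$, that the price follows both for a regular two-state user and for a switching user.*
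2. *Suppose that for some $\nu$ the vectors $\nabla^2g(z)\nu$, $z\in\mathbb R^T$, span $\mathbb R^T$. Let $W$ be any smooth field on the closed unit ball of $\mathbb R^n$ that points strictly inward on the boundary. Then the price follows $W$ for a regular user with $T$ states.*

The dimension $T-1$ cannot be raised for regular users, since by (5) their price dynamics contract $T$-dimensional volume. The spanning condition holds, with $\nu=\mathbf 1$, for every generation cost $\sum_tc_t(z_t)$ in which no $c_t$ is quadratic. For $T=2$, the first part produces arbitrarily many stable equilibria, so the limit in the second case of Theorem 1 can depend on the initial price.

*Proof.* For the first part, take the binary case supplied by Lemma 2, and let $\rho_\epsilon=(\varrho,-\varrho)$ for a scalar function $\varrho$. Then $B\rho_0=b\varrho$, where
$$b=\tfrac12(a_1/h_1-a_2/h_2).$$
By Lemma 2, $b\ne0$. Rotate the first $n$ coordinates so that no entry of $b$ vanishes. Since $A$ is diagonal with distinct entries, the pair $(-(I+A),b)$ is controllable. Its controller canonical form [18] gives linear coordinates $q$ in which (7) is $X_{\ell+\varrho}$, for a fixed linear function $\ell$. Choose $\varrho$ compactly supported and equal to $F-\ell$ near $\Omega$. Then apply Lemma 3 with $R_0$ large and $\epsilon$ small.

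For the second part, choose $d_1,\dots,d_T$ so that the vectors $H_j\nu=(a_j,h_j)$ form a basis. If $r\in\mathcal R$ and $Br=0$, then $\sum_j(r_j/h_j)(a_j,h_j)=0$, so $r=0$. Thus $B:\mathcal R\to\mathbb R^n$ is invertible.

Extend $W$ to $\mathbb R^n$ so that $u^\top W<0$ for $|u|\ge1$ and $W=-(I+A)u$ for $|u|\ge2$. For $|u|\le3$ and small $\epsilon$, the implicit function theorem solves
$$G_\epsilon(-Au,r)-u=W(u)$$
for $r$, smoothly in $(u,\epsilon)$. At $\epsilon=0$, the solution vanishes for $|u|\ge2$. Obtain $\rho_\epsilon$ by multiplying the solution by a cutoff that equals $1$ on $|u|\le2$ and is supported in $|u|<3$. Then $W_0=W$ everywhere, and $W_\epsilon=W$ on $|u|\le2$.

Apply Lemma 3 with a large $R_0>3$. For small $\epsilon$, we have $u^\top W_\epsilon<0$ on $1\le|u|\le R_0$. The limit set of $u_k$ is invariant, so it lies in the open unit ball, where $W_\epsilon=W$. ∎

We can now state the converse of Theorem 1.

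**Theorem 5.** *Suppose Assumption 1 holds, $T\ge3$ and $g$ is not quadratic.*

1. *There is a regular two-state user such that, for every initial price and every step sequence, the price almost surely fails to converge.*
2. *There are a switching user and a nonempty open set of initial prices from which the limit set of the price is a simple closed curve. This holds for every tie-breaking rule, whenever $\sum\beta_k^2$ is small enough.*

Together, Theorems 1 and 5 show that **the price converges almost surely for every regular population if and only if $g$ is quadratic or $T\le2$.**

*Proof.* For the first part, use the coordinates $q$ from the preceding proof. The characteristic polynomial of $-(I+A)$ has constant term $(n+1)!$, so $\ell(q_1,0,\dots,0)=-(n+1)!\,q_1$. Let $\varrho$ be a cutoff, equal to $1$ near the origin, times a linear form in $q_2,\dots,q_n$. Choose the form so that $J_0=DW_0(0)$ has characteristic polynomial
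$$\big(t^2-t+(n+1)!\big)(t+1)^{n-2}.$$
Zeros of $W_0$ lie on the $q_1$-axis, where $\varrho=0$. So the origin is the only zero, and it is hyperbolic and unstable. We have $W_\epsilon(0)=0$ and $DW_\epsilon(0)=J_0$, and by $C^1$ convergence $W_\epsilon$ has no other zero in the ball for small $\epsilon$. For the user of Lemma 3, the origin is therefore the only possible limit of the price. Appendix B shows that this user can be chosen so that the origin is the limit with probability zero.

For the second part, consider the equation
$$\Big(\frac d{dt}+1\Big)^{n-2}\big[\ddot q+(q^2+\dot q^2-1)\dot q+q\big]=0.$$
It has the periodic solution $q=\cos t$. Taking $q$, $\dot q$, the bracket and its derivatives as coordinates makes the system triangular, and shows that all nontrivial Floquet multipliers equal $e^{-2\pi}$. An attracting cycle therefore persists under $C^1$-small perturbations. Apply the first part of Theorem 4. By property (b), the price approaches the cycle. By (a), its limit set is invariant, and so is the whole cycle. ∎

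## IV. Examples

Both examples are analytical.

### A. Peak Pricing of Multiple Time Periods

As in [1], let $g(z)=\frac\lambda\alpha\log\sum_te^{\alpha z_t}$. The entries of $\nabla g$ sum to $\lambda$, and $\nabla g$ is unchanged when a multiple of $\mathbf 1$ is added to the load. We take the initial price to sum to $\lambda$, which is automatic after one round if $\beta_1=1$.

The first $T-1$ prices $\tilde p$ then obey (1) for the cost $\tilde g(\tilde z)=g(\tilde z,0)$ and the value functions $\tilde\phi_j(\tilde p)=\phi_j(\tilde p,\lambda-\mathbf 1^\top\tilde p)$. Conversely, any regular $\tilde\phi_j$ arises, up to a constant, from the regular value function $\tilde\phi_j(\tilde p)-\sqrt{1+(\mathbf 1^\top p-\lambda)^2}$.

The cost $\tilde g$ satisfies Assumption 1 and is not quadratic. With $\pi=\nabla g/\lambda$,
$$\nabla^2\tilde g\,\mathbf 1=\lambda\alpha\,\pi_T\,(\pi_1,\dots,\pi_{T-1}),$$
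and these vectors span $\mathbb R^{T-1}$.

Peak pricing thus converges for every regular population exactly when $T\le3$. For $T\ge3$, it follows any smooth inward-pointing field on a ball of dimension $T-2$, for a suitable regular user. The Lorenz system points inward on a large ball, so five periods reproduce it exactly. Hourly prices for one day reproduce every such field in dimension 22.

### B. Users with Quadratic Costs

The constructions above have amplitude of order $\epsilon$. The following example has no small amplitude parameter, and its user has quadratic costs.

Let $T=6$ and $\alpha=\lambda=1$. For $i=1,2,3$, put $y_i=p_i+p_{i+3}$ and $s_i=p_i-p_{i+3}$, with the indices of $y$ taken modulo 3. A fair coin selects between
$$\phi_\pm=-\tfrac12|y|^2\pm12\sum_is_i(1-y_{i+1})-\tfrac K2|s|^2.$$
For $K>144$, these come from strictly convex quadratic costs. We take a feasible box large enough that it never binds for prices in the simplex.

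On $s=0$, the loads in periods $i$ and $i+3$ are $-y_i\pm12(1-y_{i+1})$, and the coin exchanges them. So (2) gives $\dot s=0$ and
$$\dot y_i=\frac{E_i}{E_1+E_2+E_3}-y_i,\qquad E_i=e^{-y_i}\cosh\big(12(1-y_{i+1})\big).$$
At an equilibrium in the triangle $\{y\ge0,\ \sum y_i=1\}$, each $y_i$ is the same decreasing function of $y_{i+1}$. A decreasing map has no cycle of length three, so the center is the only equilibrium. Its two eigenvalues have real part $2\tanh8-\frac43>0$. The triangle minus a small disc is therefore a trapping region. Its attractor $\Lambda$ contains no equilibrium and, by the Poincaré–Bendixson theorem, contains a periodic orbit.

Transversally, $\dot s=-(K\Sigma(y)+L(y))s+O(|s|^2)$, where $\Sigma$ and $L$ do not depend on $K$. The matrix $\Sigma$ is the mean Hessian of $g$ on the directions $e_i-e_{i+3}$, so it is positive definite. For large $K$, the set $\Lambda\times\{0\}$, which does not depend on $K$, is thus an attractor of (2). By (F1) and (F2), prices started near it fail to converge with probability close to one when $\sum\beta_k^2$ is small.

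## V. Conclusion

For smooth system costs with positive definite Hessian, we have determined when adaptive pricing converges for all regular random users. Beyond two periods, only quadratic costs have this property. For every other cost, a coin toss or an on/off decision can make the price approximate any smooth scalar equation of order $T-1$ on a compact set. The cause is that (1) averages after applying $\nabla g$. Averaging the load first, as in (4), uses the same information and restores convergence.

Two questions remain open. We have not settled convergence for irregular users when $T=2$ and $g$ is not quadratic. For switching users, our nonconvergence result covers step sizes such as $1/(k+k_0)$ with $k_0$ large, but not $1/k$ itself.

## Appendix A: Proof of Lemma 3

We choose a radius $R$, a function $\theta$, a constant $K$ and finally $\epsilon$, in that order.

**The user.** Let $\eta$ be smooth and even, with $\eta(t)=t^2/2$ for $|t|\le R_0$, and with $\eta''$ positive and exponentially decaying. Put $\psi(u)=\sum_ii\,\eta(u_i)$. Then $\nabla\psi$ is bounded, $u^\top\nabla\psi\ge0$, and $\nabla\psi=Au$ for $|u|\le R_0$.

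For $R>R_0$, let $\chi$ be smooth, compactly supported and equal to $1$ on $|u|\le R$, with $|\chi|,|\nabla\chi|\le1$. Define
$$c_j(u)=-\chi(u)\,\epsilon^{-1}\zeta_j\big(-\epsilon\nabla\psi(u),\ \epsilon\rho_{\epsilon,j}(u)\big).$$
Both $c_j$ and $\nabla c_j$ are bounded independently of $R$ and of small $\epsilon$. For fixed $R$, $\nabla^2c_j$ is bounded independently of small $\epsilon$.

Let $\theta$ be smooth and compactly supported, with $\theta(v)=v$ near $0$ and $|\theta|,|\theta'|\le1$. Take $\sup|\theta|$ so small that $\nabla^2\psi+\theta\nabla^2c_j\succeq\frac12\nabla^2\psi$. Set
$$\Psi_j(u,v)=\psi(u)+\theta(v)c_j(u)+(K+\mu_j)\eta(v),\qquad\phi_j(p)=d_j^\top p-\epsilon^2\Psi_j(p/\epsilon).$$
The numbers $\mu_j$ are arbitrary and fixed in advance. They matter only in Appendix B.

For large $K$, the Schur complement criterion gives $\nabla^2\Psi_j\succ0$ on the compact support of $\theta\chi$, uniformly in small $\epsilon$. Elsewhere this is immediate. Writing $\xi=(u,v)=p/\epsilon$, both $\nabla\Psi_j$ and $\xi^\top\nabla\Psi_j-\Psi_j$ are bounded. So the $\phi_j$ define a regular user, with load $d_j-\epsilon\nabla\Psi_j(\xi)$.

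The update becomes $\xi_{k+1}=\xi_k+\beta_kV_{\omega_k}(\xi_k)$, where
$$\begin{aligned}V_j(\xi)&=\epsilon^{-1}\nabla g\big(d_j-\epsilon\nabla\Psi_j(\xi)\big)-\xi\\&=\epsilon^{-1}\nabla g(d_j)-\xi-K\eta'(v)\,(a_j,h_j)+E_j(\xi).\end{aligned}\tag{8}$$
Here $E_j$ is $-H_j\nabla(\Psi_j-K\eta(v))$ plus a Taylor remainder. For fixed $K$, the remainder is $O(\epsilon)$ in $C^1(\mathbb R^T)$, and we take $\epsilon$ so small that its norm is at most $1$. Hence $|E_j|\le C_1$ and $\|DE_j\|\le C_2$, where $C_1$ is independent of $R,\theta,K,\epsilon$, and $C_2$ is independent of $K,\epsilon$.

Let $V,\bar a,\bar h,\bar E$ be the averages over $j$. Fix $R>\max\{R_0,\,C_1(1+|\bar a|/\bar h)\}$. By (6) and $\sum_j\rho_{\epsilon,j}=0$,
$$V(u,0)=\big(G_\epsilon(-\nabla\psi(u),\rho_\epsilon(u))-u,\ 0\big)\qquad(|u|\le R).\tag{9}$$
This equals $(W_\epsilon,0)$ for $|u|\le R_0$. For $R_0\le|u|\le R$ and $v=0$, it gives
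$$u^\top\dot u\le-|u|\big(|u|-\sup|B\rho_0|-O(\epsilon)\big)<0.\tag{10}$$

**The random user.** Let $\mathcal I$ be a compact invariant set of $V$. At a point of $\mathcal I$ where $|v|$ is largest, $\dot v=0$, so (8) gives $K\bar h|\eta'(v)|\le C_1$. This bound then holds throughout $\mathcal I$, because $|\eta'|$ increases with $|v|$. At a point where $|u|$ is largest, $u^\top\dot u=0$, so $|u|\le C_1(1+|\bar a|/\bar h)<R$.

For $|u|\le R$, the last entry of $\bar E$ vanishes at $v=0$ by (9). Its absolute value is therefore at most $\min(C_1,C_2|v|)$. Take $K$ so large that this is at most $K\bar h|\eta'(v)|$ for all $v$. Then
$$v\dot v\le-v^2\qquad(|u|\le R).\tag{11}$$
Thus $\mathcal I\subset\{v=0\}$, and (10) gives $\mathcal I\subset\{|u|<R_0\}$. Property (a) now follows from (F1).

Let $\Lambda$ be an attractor of $W_\epsilon$. Take a compact neighborhood $\mathcal N$ of $\Lambda$ in its basin, and a time $\tau$ at which the flow maps $\mathcal N$ into its interior. By (11) and continuity, the time-$\tau$ map of $V$ sends $\mathcal N\times[-\delta,\delta]$ into its interior for small $\delta$. The resulting attractor of $V$ lies in $\{v=0\}$, so it equals $\Lambda\times\{0\}$. Property (b) follows from (F2) and Doob's inequality.

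**The switching user.** The two feasible sets lie within $O(\epsilon)$ of $d_1$ and $d_2$, so they are disjoint. Since $|\theta(v)|\le|v|$ and $\eta(v)=O(|v|)$,
$$\phi_1-\phi_2=\epsilon v\,(1+O(\epsilon)).$$
The user therefore selects cost 2 if $v>0$, cost 1 if $v<0$, and either if $v=0$. For small $\epsilon$, (8) shows that the last entry of $V_j+\xi$ is bounded, positive for $j=1$ and negative for $j=2$. Consequently
$$|v_{k+1}|\le\max\{(1-\beta_k)|v_k|,\ C\beta_k\}.$$
It follows that $v_k\to0$ and $\sup_k|v_k|\le\max\{|v_1|,C\sup_k\beta_k\}$.

Write $V_j(u,0)=(U_j(u),\lambda_j(u))$, so that $\lambda_1>0>\lambda_2$. Define
$$N=\frac{U_1-U_2}{\lambda_1-\lambda_2},\qquad\widehat W=U_1-\lambda_1N=U_2-\lambda_2N,\qquad o_k=-v_kN(u_k).$$
Whichever cost is selected,
$$\begin{aligned}u_{k+1}+o_{k+1}-u_k-o_k&=(u_{k+1}-u_k)-(v_{k+1}-v_k)N(u_k)-v_{k+1}\big(N(u_{k+1})-N(u_k)\big)\\&=\beta_k\big(\widehat W(u_k)+O(|v_k|+|v_{k+1}|)\big).\end{aligned}$$
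So $u_k$ satisfies (3) for the field $\widehat W$. The errors are uniformly small when $|v_1|$ and $\sup\beta_k$ are.

The field $\widehat W$ is a convex combination of $U_1$ and $U_2$. Since $\nabla'g(d_j)=0$, (8) gives $|\widehat W+u|\le C_1$, so its compact invariant sets lie in $|u|<R$. There $\lambda_1+\lambda_2=0$ by (9), so $\widehat W=\frac12(U_1+U_2)$ is the field in (9). By (10), these invariant sets lie in $|u|<R_0$. Facts (F1) and (F2) give (a) and (b). ∎

## Appendix B: Completion of the Proof of Theorem 5

Avoidance of unstable equilibria is a classical topic [19], [20]. At our equilibrium the noise has only one direction, so we must check that this direction is useful. We then give a direct argument that covers all our step sequences. It compares two coupled trajectories, in the spirit of [21].

**The noise direction.** We have $\nabla\Psi_j(0)=0$, so $V_1(0)=-V_2(0)=(\kappa/\epsilon)e_T$. For $j=1,2$, let $J_j=DV_j(0)=-I-H_j\nabla^2\Psi_j(0)$. By (9) and (11),
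$$J=\tfrac12(J_1+J_2)=\begin{pmatrix}J_0&\gamma\\0&-\sigma\end{pmatrix},\qquad\sigma\ge1.$$
In particular, $J$ is hyperbolic. If $e_T$ lies in the stable subspace of $J$, then so does $Je_T+\sigma e_T=(\gamma,0)$, and hence $\gamma$ lies in the stable subspace of $J_0$.

Choose $R,\theta,K,\epsilon$ to work for both $(\mu_1,\mu_2)=(0,0)$ and $(\mu_1,\mu_2)=(1/h_1,-1/h_2)$. These two choices give the same $J_0$, and values of $\gamma$ that differ by $b$. Feedback preserves controllability, so $(J_0,b)$ is controllable and $b$ lies in no proper invariant subspace of $J_0$. For at least one choice, therefore, $e_T$ is outside the stable subspace of $J$. Fix that user.

Take positive definite quadratic Lyapunov functions $Q_u$ and $Q_s$ on the unstable and stable subspaces of $J$, respectively increasing and decreasing along $\dot\Delta=J\Delta$. For a large constant $L$, the form $Q=LQ_u-Q_s$ satisfies
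$$Q(e_T)>0,\qquad\nabla Q(\Delta)^\top J\Delta\ge c|\Delta|^2\quad(c>0).\tag{12}$$

**The coupling.** Suppose $\xi_k\to0$ with positive probability, and fix a small $\delta>0$. The tails $Y_l=\sum_{i\ge l}\beta_i(J_{\omega_i}-J)$ exist and tend to zero almost surely. So for some $l_0$, the event
$$\mathcal C=\{|\xi_l|\le\delta\text{ and }\|Y_l\|\le\delta\text{ for all }l\ge l_0\}$$
has positive probability.

Let $\iota_k$ reverse the $k$th coin toss. Approximating $\mathcal C$ by events that depend on finitely many tosses shows that $\mathbb P(\mathcal C\,\triangle\,\iota_k\mathcal C)\to0$. Thus, for every large $k$, the event $\mathcal C$ contains two coin sequences that differ only in toss $k$.

Let $\Delta_l$ be the difference of their trajectories. With constants independent of $\delta$ and $k$,
$$\Delta_{k+1}=\pm\frac{2\kappa\beta_k}{\epsilon}\big(e_T+O(\delta)\big),\qquad\Delta_{l+1}=\big(I+\beta_l(J_{\omega_l}+O(\delta))\big)\Delta_l\quad(l>k).$$
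Put $\tilde\Delta_l=(I+Y_l)\Delta_l$ for $l>k$. Since $Y_{l+1}=Y_l-\beta_l(J_{\omega_l}-J)$,
$$\tilde\Delta_{l+1}=\big(I+\beta_l(J+O(\delta))\big)\tilde\Delta_l.$$
For $\delta$ small and $k$ large, (12) gives $Q(\tilde\Delta_{k+1})>0$ and, for some $c'>0$,
$$Q(\tilde\Delta_{l+1})\ge Q(\tilde\Delta_l)+\tfrac c2\beta_l|\tilde\Delta_l|^2\ge(1+c'\beta_l)\,Q(\tilde\Delta_l).$$
Because $\sum\beta_l=\infty$, the difference is unbounded. This contradicts $|\Delta_l|\le2\delta$. ∎

## References

[1] J. Li, M. Motoki, and B. Zhang, "Socially optimal energy usage via adaptive pricing," arXiv:2310.13254, 2023.

[2] C. Maheshwari, K. Kulkarni, M. Wu, and S. S. Sastry, "Inducing social optimality in games via adaptive incentive design," in *IEEE Conference on Decision and Control*, 2022.

[3] C. Maheshwari, K. Kulkarni, M. Wu, and S. Sastry, "Adaptive incentive design with learning agents," arXiv:2405.16716, 2024.

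[4] J. Li, J. Wei, M. Motoki, Y. Jiang, and B. Zhang, "Adaptive pricing for optimal coordination in networked energy systems with nonsmooth cost functions," arXiv:2504.00641, 2025.

[5] G. Cavraro, A. Bernstein, and E. Dall'Anese, "Demand response under stochastic, price-dependent user behavior," arXiv:2603.15983, 2026.

[6] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM Journal on Optimization*, vol. 25, 2015.

[7] Y. Nesterov, "Complexity bounds for primal-dual methods minimizing the model of objective function," *Mathematical Programming*, vol. 171, 2018.

[8] A. Mokhtari, H. Hassani, and A. Karbasi, "Stochastic conditional gradient methods: From convex minimization to submodular maximization," *Journal of Machine Learning Research*, vol. 21, 2020.

[9] J. Bolte, C. W. Combettes, and É. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge," arXiv:2202.08711, 2022.

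[10] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, vol. 1, 1974.

[11] S. Smale, "On the differential equations of species in competition," *Journal of Mathematical Biology*, vol. 3, 1976.

[12] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Conference on Learning Theory*, 2021.

[13] I. Anagnostides, I. Gemp, G. Piliouras, and K. Spendlove, "Chaos in autobidding auctions," arXiv:2602.09118, 2026.

[14] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Springer, 1999.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

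[18] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[19] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, 1990.

[20] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 32, 1996.

[21] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *International Conference on Machine Learning*, 2017.
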